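# A Short Proof That the Worst Case Finite Optimal Value Is NP-hard

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hladík proved that deciding whether the worst case finite optimal value of an interval linear program is positive is NP-hard in each of the three canonical forms, even if only the right-hand side is uncertain. We give a direct proof that covers all three forms at once. It rests on a program, built from the incidence matrix of a graph, whose worst case finite optimal value is the independence number. Verifying this takes one exchange step and uses no duality, convexity or integrality theorem. The same matrix reproves NP-hardness of the worst case at a given basis when both costs and right-hand sides are uncertain. For the equality form with uncertainty in the right-hand side only, we also obtain an inapproximability bound and show that deciding whether a given basis attains the worst case finite optimal value is co-NP-complete.

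**Key words:** interval linear programming, optimal value range, independent set, NP-hardness

---

## 1. Introduction

Let $f(A,b,c)$ denote the optimal value of a linear programming (LP) problem of one of the types

$$\min\ c^Tx \ \text{ subject to }\ Ax=b,\ x\ge 0, \tag{A}$$

$$\min\ c^Tx \ \text{ subject to }\ Ax\le b, \tag{B}$$

$$\min\ c^Tx \ \text{ subject to }\ Ax\le b,\ x\ge 0. \tag{C}$$

An infeasible problem has the value $\infty$, and an unbounded one has the value $-\infty$.

**Interval data.** Boldface letters stand for matrices and vectors whose entries range independently over closed bounded intervals with rational endpoints. If every interval is a single point, the matrix or vector is called *real*. Each choice of $A\in\boldsymbol A$, $b\in\boldsymbol b$, $c\in\boldsymbol c$ gives a *realization* of the interval LP problem.

**Problem formulation.** Hladík [4] studied the *worst case finite optimal value*

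$$\overline f_{fin}:=\sup\,\{f(A,b,c)\mid A\in\boldsymbol A,\ b\in\boldsymbol b,\ c\in\boldsymbol c,\ f(A,b,c)<\infty\}.$$

It differs from the usual worst case value $\overline f$ by ignoring infeasible realizations. We take the main theorem of [4] to be its Proposition 3 together with Corollary 2: *for each of the types (A)–(C), deciding $\overline f_{fin}>0$ is NP-hard even when $A$ and $c$ are real.* A second hardness result [4, Proposition 7] concerns the largest optimal value at a prescribed basis.

**Earlier proofs.** The proof in [4] imports the hardness of an interval feasibility problem from Garajová et al. [2] and transfers it by duality. It reaches types (B) and (C) through a transformation theorem from [3]. The result on bases is derived separately from Witsenhausen's theorem on bilinear forms [11]. Hardness of $\overline f$ for type (A) is older. Rohn [9] deduced it from the hardness of a matrix norm, and Gabrel et al. [1] treated interval right-hand sides.

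Later work established hardness for network problems. Hoppmann-Baum [5] proved NP-hardness for transportation problems with interval supplies and demands, and APX-hardness for a flow version. To our recollection, the latter reduction also starts from independent sets, and we claim no priority for that choice. Rada et al. [8, Theorem 10] proved strong NP-hardness for flows with interval capacities by a brief reduction from the longest path problem. That reduction follows a proof that an integral worst scenario exists, which combines a cycle argument with convexity of the optimal value function. We do not reprove these results on networks.

**Contribution.** Our proof of the main theorem consists of Propositions 1 and 3. The only result it cites is NP-completeness of the independent set problem. No separate argument is needed to make the worst realization integral, because an optimal solution of every feasible realization already exhibits an independent set. This is a fractional version of the folklore fact that the vertices missed by a maximal matching are independent. Shifting weight to control the support of an optimal solution is also familiar from Motzkin and Straus [7]. Section 4 applies the same construction to bases and answers a question from the conclusion of [4] for type (A) with real $A$ and $c$.

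## 2. Auxiliary result

Let $G=(V,E)$ be a simple graph with $V=\{1,\dots,n\}$. A set $S\subseteq V$ is *independent* if no edge has both ends in $S$, and $\alpha(G)$ is the largest size of such a set. Given $G$ and an integer $k$ with $1\le k\le n$, deciding $\alpha(G)>k$ is NP-complete; this is Karp's clique problem [6] in the complement graph.

We write $e$ for the all-ones vector, $\chi_S$ for the characteristic vector of $S$, and $Q$ for the vertex–edge incidence matrix of $G$. Take a variable $u_i$ for each vertex and a variable $v_{ij}$ for each edge, so that

$$(u+Qv)_i=u_i+\sum_{j:\ ij\in E}v_{ij}.$$

For $p,q\in[-1,1]^n$, consider the LP problem

$$\min\ e^Tu\ \text{ subject to }\ p\le u+Qv\le q,\ \ u,v\ge0. \tag{1}$$

**Proposition 1.** *Whenever (1) is feasible, its optimal value is at most $\alpha(G)$. Equality holds for $p=q=\chi_S$, where $S$ is a maximum independent set.*

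*Proof.* The constraints confine every variable to $[0,1]$, so a feasible problem has an optimal solution $(u,v)$. Suppose that $u_i,u_j>0$ for some edge $ij$. Subtract $\min(u_i,u_j)$ from both $u_i$ and $u_j$, and add it to $v_{ij}$. This preserves nonnegativity and the vector $u+Qv$ while lowering the objective, a contradiction. Thus $\{i\mid u_i>0\}$ is independent, and $u\le e$ gives $e^Tu\le\alpha(G)$.

Now let $p=q=\chi_S$. Every edge has an end $i\notin S$, and the equation $(u+Qv)_i=0$ forces the variable of that edge to vanish. Hence $(u,v)=(\chi_S,0)$ is the only feasible point, and its value is $|S|=\alpha(G)$. $\square$

Taking $p=q=b$, we see that the type (A) problem

$$\min\ e^Tu\ \text{ subject to }\ u+Qv=[-1,1]^n,\ \ u,v\ge0 \tag{2}$$

has $\overline f_{fin}=\alpha(G)$.

**Example 1.** *If $G$ is a single edge, the equations in (2) are $u_1+v_{12}=b_1$ and $u_2+v_{12}=b_2$. The optimal value is $|b_1-b_2|$ for $b\ge0$ and $\infty$ otherwise. So $\overline f=\infty$, while $\overline f_{fin}=1=\alpha(G)$.*

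## 3. Problems with A real

### 3.1. Intervals in the objective function

For completeness, we first recall the tractable side of the classification. Both the statement and the argument come from [4, Proposition 2], and nothing below depends on them.

**Proposition 2.** *For real $A$ and $b$, the value $\overline f_{fin}$ is computable in polynomial time for each of the types (A)–(C).*

*Proof.* All realizations have the same feasible set. If it is empty, then $\overline f_{fin}=-\infty$. Otherwise, LP duality [10] expresses $f(A,b,c)$ as the maximum of $b^Ty$ over the dual feasible set, with $\max\emptyset=-\infty$. The dual constraints are jointly linear in $y$ and $c$. Maximizing over both $y$ and $c\in\boldsymbol c$ is therefore a single LP problem. $\square$

### 3.2. Intervals in the right-hand side

To obtain the main theorem from Proposition 1, it remains to subtract $k$ from the objective.

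**Proposition 3 (main theorem).** *For each of the types (A), (B) and (C), deciding $\overline f_{fin}>0$ is strongly NP-hard, even when $A$ and $c$ are real.*

*Proof.* Given $G$ and $k$, form the type (A) problem

$$\min\ e^Tu-t\ \text{ subject to }\ u+Qv=[-1,1]^n,\ \ t=k,\ \ u,v,t\ge0 \tag{3}$$

and the type (C) problem

$$\min\ e^Tu-t\ \text{ subject to }\ u+Qv\le[-1,1]^n,\ \ -u-Qv\le[-1,1]^n,\ \ t\le k,\ \ u,v,t\ge0. \tag{4}$$

For type (B), write the sign conditions of (4) as rows of the constraint matrix.

Every optimal solution has $t=k$. Apart from the resulting constant $-k$, the realizations of (4) are exactly the problems (1), and the realizations of (3) are those with $p=q$. By Proposition 1, all three problems have

$$\overline f_{fin}=\alpha(G)-k,$$

which is positive if and only if $\alpha(G)>k$. The problems are constructed in polynomial time, and every number in them is $0$, $\pm1$ or $k\le n$. $\square$

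These instances also meet the standing assumption of [4] that some realization is infeasible, as the choice $q=-e$ shows. Conversely, if $[-1,1]^n$ is replaced by $[0,1]^n$ in (3), then every realization is feasible (take $v=0$), and the worst value is still $\alpha(G)-k$. So the proof also gives the known hardness of $\overline f$ for type (A).

**Corollary 1.** *Fix $\varepsilon\in(0,1)$. For type (A) problems with $m$ equations, real $A$ and $c$, and $\overline f_{fin}\ge1$, approximating $\overline f_{fin}$ within the factor $m^{1-\varepsilon}$ is NP-hard.*

*Proof.* Zuckerman [12] proved that it is NP-hard to approximate the clique number of an $n$-vertex graph, and hence its independence number, within $n^{1-\varepsilon}$. Problem (2) has $m=n$ and $\overline f_{fin}=\alpha(G)\ge1$. $\square$

## 4. Problems with a given basis

In this section, the problem is of type (A), and $A$ is real with full row rank. A basis $B$ with nonbasic index set $N$ is *optimal* for a realization if

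$$A_B^{-1}b\ge0, \tag{5a}$$

$$c_N^T-c_B^TA_B^{-1}A_N\ge0^T. \tag{5b}$$

The largest optimal value at $B$ is

$$\overline f_B:=\max\ c_B^TA_B^{-1}b\ \text{ subject to (5a), (5b)},\ \ b\in\boldsymbol b,\ c\in\boldsymbol c. \tag{6}$$

As noted in [4, Proposition 6], this is an LP problem when $b$ or $c$ is real. When both vary, it is NP-hard [4, Proposition 7]. The matrix of (2) gives a direct proof of this fact too.

**Proposition 4.** *For real $A$ and interval $\boldsymbol b$ and $\boldsymbol c$, computing $\overline f_B$ is strongly NP-hard.*

*Proof.* Let $A=(I_n\mid Q)$, and let $B$ consist of the first $n$ columns. Put $\boldsymbol b=\boldsymbol c_B=[-1,1]^n$ and $c_N=0$. Conditions (5a) and (5b) become

$$b\ge0,\qquad c_i+c_j\le0\quad(ij\in E).$$

Thus $\{i\in V\mid c_i>0\}$ is independent, and $c_B^Tb\le\alpha(G)$. For a maximum independent set $S$, the choice $b=\chi_S$, $c_B=2\chi_S-e$ satisfies both conditions and gives equality. Hence $\overline f_B=\alpha(G)$. $\square$

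We say that $B$ *attains* $\overline f_{fin}$ if $B$ is optimal for some realization whose optimal value is $\overline f_{fin}$. The complexity of recognizing such bases was left open in [4].

**Proposition 5.** *For type (A) with real $A$ and $c$, deciding whether a given basis attains $\overline f_{fin}$ is co-NP-complete.*

*Proof.* Since $c$ is real, (6) can be solved in polynomial time for any basis. Every realization with a finite optimal value has an optimal basis [10]. So $B$ fails to attain $\overline f_{fin}$ exactly when (6) is infeasible or some basis $B'$ has $\overline f_{B'}>\overline f_B$. With $B'$ as the certificate, this proves membership in co-NP.

For hardness, take $G$ and $k$ as before. Add a set $S$ of $k$ new, pairwise nonadjacent vertices, and join each of them to all of $V$. Problem (2) for the enlarged graph has

$$\overline f_{fin}=\max\{\alpha(G),k\}.$$

Fix $s\in S$, and let $B$ consist of the variables $u_i$ for $i\in S$ and $v_{sj}$ for $j\in V$. With all other variables zero, the equations have, for every $b$, the unique solution

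$$v_{sj}=b_j\ \ (j\in V),\qquad u_i=b_i\ \ (i\in S\setminus\{s\}),\qquad u_s=b_s-\sum_{j\in V}b_j.$$

Thus $B$ is a basis, and $c_B^TA_B^{-1}=y^T$ with $y=2\chi_S-e$. The reduced costs are $1-y_i$ for vertices and $-y_i-y_j$ for edges. They are nonnegative because $S$ is independent, so (5b) holds.

Condition (5a) forces $b_j\ge0$ for $j\in V$, whence

$$y^Tb=\sum_{i\in S}b_i-\sum_{j\in V}b_j\le k.$$

The vector $b=\chi_S$ satisfies (5a) and gives equality. Therefore $\overline f_B=k$, and $B$ attains $\overline f_{fin}$ if and only if $\alpha(G)\le k$. $\square$

## 5. Conclusion

Both hardness results of [4] follow from the single matrix $(I_n\mid Q)$. With fixed costs, optimality makes the positive vertex variables an independent set. With the vertex columns as a fixed basis, it does the same to the positive costs.

Proposition 5 implies that recognizing a basis that attains $\overline f_{fin}$ remains co-NP-hard when $A$ or $c$ may also contain intervals. Our membership argument does not cover those cases in general, and we leave their exact complexity open.
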